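# Doubly Exponential Convergence of the Greedy Algorithm for Coverage by Independent Imperfect Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy placement of sensors that detect events independently, each with probability at most $p<1$. Let $\kappa=p^{-1}\ln\frac1{1-p}$. The worst-case number of greedy sensors needed to reach a fraction $1-\varepsilon$ of the best $K$-sensor coverage is
$$\kappa K\Big(\ln_+\min\{pK,\ \kappa^{-1}\ln(1/\varepsilon)\}+O(1)\Big),$$
where $\ln_+=\max\{0,\ln\}$ and the $O(1)$ is absolute. For fixed $p$, the classical factor $\ln(1/\varepsilon)$ therefore becomes $\kappa\ln\ln(1/\varepsilon)+O(\kappa)$, and $O(K\log K)$ greedy sensors match the optimum exactly. We also give a computable bound certifying that the greedy miss probability is at most the optimal one raised to the power $1-e^{-1/\kappa}$. This exponent is best possible as $K\to\infty$. Finally, $O(K)$ greedy sensors match the optimum in two planar lattice models with exponential decay. One has imperfect sensors and reusable sites. The other has peak probability one, unlimited range and a regular event distribution.

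## I. INTRODUCTION

In the sensor coverage problem, one chooses $K$ sites so as to maximize the probability of detecting a random event [1], [2]. The objective is submodular, so the greedy algorithm attains a fraction $1-e^{-1}$ of the optimum [3]. Much work has sought better guarantees through curvature. Van Over, Li, Chong and Pezeshki [1] gave an easily computed bound that dominates the greedy curvature bound of Conforti and Cornuéjols [4]. In their experiment, however, the bound is low when sensing is good and the sensors overlap heavily.

In that regime a designer faces two questions that a constant ratio does not answer. If the best placement misses one event in a million, how many does the greedy placement miss? How many more sensors must greedy place to be as good as the optimum? For perfect sensors the answers are poor. Greedy may miss about $37\%$ of the events, and no number of sensors depending only on $K$ is enough to catch up.

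We show that both answers change once every detection probability is at most some $p<1$. Put $\kappa=p^{-1}\ln\frac1{1-p}$. For independent sensors under a cardinality budget, with or without repeated sites, we prove the following.

- **The number of sensors.** Let $\Lambda=\min\{pK,\kappa^{-1}\ln(1/\varepsilon)\}$. Any $L\ge\kappa K(\ln_+\Lambda+4)$ greedy sensors reach $1-\varepsilon$ times the best $K$-sensor coverage. There are instances on which $\kappa K(\ln\Lambda-8)$ do not. The case $\varepsilon=0$ is included.
- **The miss probability.** With $K$ sensors, the greedy miss probability is at most the optimal one to the power $1-e^{-1/\kappa}$. No larger exponent holds for all $K$. For $p=1/2$, an optimal miss probability of $10^{-6}$ forces a greedy one below $10^{-3}$.
- **Computability.** A bound computed from the greedy run certifies the second guarantee. Without repeated sites, it is never worse than the bound of [1].

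These guarantees do not depend on the geometry, the number of events or the event weights.

Section II sets up the problem and Section III reviews earlier work. Section IV proves the three statements above. Section V treats the planar model of [1], and Section VI lists what remains open.

## II. MATHEMATICAL PRELIMINARIES

### A. Problem Setup

Let $\Omega$ be a finite set of events with masses $R(x)\ge0$ summing to one, and let $\mathcal A$ be a finite set of sites. A sensor at $a$ detects $x$ with probability $p(x,a)$. For $S\subseteq\mathcal A$, put
$$\pi(x,S)=\prod_{a\in S}(1-p(x,a)),\qquad W(S)=\sum_xR(x)\pi(x,S).$$
We call $W(S)$ the **miss probability** and $f(S)=1-W(S)$ the **coverage**. For $a\notin S$, the **discrete derivative** is
$$\rho_a(S)=f(S\cup\{a\})-f(S)=\sum_xR(x)\pi(x,S)p(x,a).$$
It is nonnegative and nonincreasing in $S$, so $f$ is monotone and submodular. Let $O_K$ maximize $f$ over sets of at most $K$ sites. Let $\sigma(S)$ be the largest sum of at most $K$ discrete derivatives at $S$.

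**Greedy algorithm.** Start from $G_0=\emptyset$. At step $j$, choose $g_j\notin G_{j-1}$ with the largest discrete derivative and put $G_j=G_{j-1}\cup\{g_j\}$. Ties are broken arbitrarily. If no site remains, put $G_j=G_{j-1}$.

We write $\rho_j=f(G_j)-f(G_{j-1})$ for the gain at step $j$ and $w_j(x)=R(x)\pi(x,G_j)$ for the **residual mass**. Then
$$\rho_1\ge\rho_2\ge\cdots,\qquad \sigma(G_{j-1})\le K\rho_j. \tag{1}$$

### B. Strings and Sets

As in [1], sites may either be used once or be repeated. The second case is the uniform string matroid. To analyze $L$ greedy steps with repetition, replace each site by $K+L$ identical copies. The greedy run and the optimum then become those of a set problem. We therefore prove the guarantees for sets and construct the bad instances with repetition. Theorems 1–3 hold in both settings.

### C. Assumptions for the Following Results

**Assumption 1.** Sensors detect independently, so $f$ has the form above.

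**Assumption 2.** There is a $p\in(0,1)$ with $p(x,a)\le p$ for all $x$ and $a$.

Both are in force throughout Section IV. We put
$$q=1-p,\qquad \kappa=\frac{\ln(1/q)}{p}>1.$$

*Remark 1.* The assumptions hold for every weighted coverage function whose chosen sets work independently with probability $p$. Examples are maximum expected covering location [5] and influence maximization [6] with seeds that adopt independently with probability $p$.

Conversely, every instance has this form as a set function. Split $x$ according to a random subset of $\mathcal A$ that contains each $a$ independently with probability $p(x,a)/p$. Let the sites in that subset detect with probability $p$ and the others with probability zero. Hence the lower bounds for sets also hold when all probabilities lie in $\{0,p\}$.

## III. PREVIOUS WORK

**Category 1: Classical bounds.** For monotone submodular functions, $f(G_L)\ge(1-e^{-L/K})f(O_K)$ [3], so $L\ge K\ln(1/\varepsilon)$ steps give relative error $\varepsilon$. Wolsey [7] analyzed the exact covering problem. His ratios are logarithms of quantities that depend on the instance, such as the quotient of the first and last greedy gains. For set cover on $n$ elements the greedy ratio is $\ln n-\ln\ln n+\Theta(1)$ [8], and it is unbounded even when the optimum is bounded [9].

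**Category 2: Curvature and computable bounds.** The curvatures of [4] and later variants were applied to sensor coverage in [10], [11], and are compared in [12]. The bounds of [1] and [13] compare $f(G_K)$ with a sum of singleton values.

For a cardinality budget without repetition, the upper bound on $f(O_K)$ in [1] equals $\sigma(\emptyset)$. It is defined there as the minimum of $\sigma(\emptyset)$ and a curvature sum. The proof of Lemma 4 of [1], applied to the $K$ best singletons, shows that the curvature sum is never smaller. The standard inequality $f(O_K)\le f(S)+\sigma(S)$ [3] gives a further computable bound at each greedy step.

**Category 3: Algorithms for concave coverage.** When all probabilities lie in $\{0,p\}$, relaxation and rounding achieves the ratio $(1-e^{-p})/p$, and improving it is NP-hard [14], [15]. These results do not analyze greedy. Concavity alone need not help greedy, whose ratio for $c$-fold coverage can approach $1-e^{-1}$ when $c$ is large [16].

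Several ingredients below have precedents. Bounding the progress of a greedy step by a logarithmic loss gap is familiar from the analysis of AdaBoost [17]. The recursion in Theorem 1 is the one used for weakly submodular functions [18], applied to $-\ln W$. Measuring a run against its last gain goes back to [7]. A $\log\log(1/\varepsilon)$ law is known for resource augmentation in prophet inequalities [19], [20].

The main new steps here are to apply the logarithmic estimate only to mass that greedy will detect later, and to construct instances with a matching leading constant.

## IV. MAIN RESULTS

The arguments rest on one observation. Imperfect sensors can leave a tiny fraction of some mass undetected only by covering it many times over. Their discrete derivatives then add up to many times that mass, which forces a large greedy gain.

**Definition 1.** Let $\varphi:[0,\infty)\to(0,1]$ be the piecewise linear function with
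$$\varphi(np+s)=q^n(1-s),\qquad n=0,1,2,\dots,\quad 0\le s\le p.$$

**Lemma 1.** *The function $\varphi$ is convex and decreasing, and $\varphi(t)\ge\max\{1-t,e^{-\kappa t}\}$. If $u_1,\dots,u_k\in[0,p]$, then $\prod_i(1-u_i)\ge\varphi(\sum_iu_i)$.*

*Proof.* The function $\varphi$ interpolates the convex function $e^{-\kappa t}$ at the multiples of $p$. It is therefore convex, decreasing and at least $e^{-\kappa t}$. Its first piece is $1-t$, so convexity gives $\varphi(t)\ge1-t$.

If two of the $u_i$ lie in $(0,p)$, move them apart with their sum fixed until one reaches $0$ or $p$. This does not increase the product. Repeating the operation leaves $n$ entries equal to $p$, at most one other nonzero entry $s$, and the product $q^n(1-s)$. ∎

**Lemma 2.** *Let $S$ and $T$ be disjoint sets of sites with $|T|\le K$. Let $0\le\mu(x)\le R(x)\pi(x,S)$, and suppose $F=\sum_x\mu(x)>0$. Then*
$$\sum_x\mu(x)\pi(x,T)\ \ge\ F\,\varphi\big(\sigma(S)/F\big).$$

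*Proof.* Put $A(x)=\sum_{a\in T}p(x,a)$. Then $\sum_x\mu(x)A(x)\le\sum_{a\in T}\rho_a(S)\le\sigma(S)$. By Lemma 1, $\pi(x,T)\ge\varphi(A(x))$. Apply Jensen's inequality with weights $\mu/F$, and use that $\varphi$ decreases. ∎

### A. A Computable Bound

**Definition 2.** For $L\ge1$, with $W_j=W(G_j)>0$, let
$$B_L=1-\max_{0\le j<L}W_j\,\varphi\big(\sigma(G_j)/W_j\big).$$

Given $p$, this uses only values that the first $L$ greedy steps already compute. In particular, $B_K$ needs no evaluation beyond the horizon.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$f(O_K)\le B_L\le\min_{0\le j<L}\{f(G_j)+\sigma(G_j)\}\le\sigma(\emptyset),$$
*and*
$$W(G_L)\le(1-B_L)^{\,1-e^{-L/(\kappa K)}}\le W(O_K)^{\,1-e^{-L/(\kappa K)}}.$$

*Proof.* Apply Lemma 2 with $S=G_j$, $T=O_K\setminus G_j$ and $\mu=w_j$. This gives
$$W(O_K)\ge W(G_j\cup O_K)\ge W_j\,\varphi\big(\sigma(G_j)/W_j\big),$$
so $f(O_K)\le B_L$. The upper bounds on $B_L$ follow from $\varphi(t)\ge1-t$.

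Put $D_j=\ln\big(W_j/(1-B_L)\big)$. For $j<L$, Lemma 1 and (1) give $1-B_L\ge W_j\exp(-\kappa K\rho_{j+1}/W_j)$. Equivalently, $\rho_{j+1}/W_j\ge D_j/(\kappa K)$. Therefore
$$D_{j+1}=D_j+\ln\Big(1-\frac{\rho_{j+1}}{W_j}\Big)\le\Big(1-\frac1{\kappa K}\Big)D_j.$$
Since $D_0=-\ln(1-B_L)\ge0$, we obtain $D_L\le e^{-L/(\kappa K)}D_0$. This is the first bound on $W(G_L)$. The second follows from $1-B_L\le W(O_K)$. ∎

Thus, for fixed $p$, the certified ratio $f(G_K)/B_K$ tends to one as $f(O_K)\to1$, uniformly over all instances and all $K$.

### B. The Number of Greedy Sensors

Theorem 1 does not show that greedy ever catches up. It also gives little when most of the mass is nearly undetectable. We now remove both limitations.

**Definition 3.** For $0\le\varepsilon<1$, let
$$\Lambda=\min\{pK,\ \kappa^{-1}\ln(1/\varepsilon)\},$$
with $\Lambda=pK$ when $\varepsilon=0$.

**Theorem 2.** *Under Assumptions 1 and 2, if $L\ge\kappa K(\ln_+\Lambda+4)$, then*
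$$f(G_L)\ge(1-\varepsilon)f(O_K).$$

*Proof.* Write $O=O_K$. Suppose that $L\ge1$ and $f(G_L)<(1-\varepsilon)f(O)$. We bound $L$ from above. Since $O\not\subseteq G_L$, greedy has not run out of sites. Put
$$r=K\rho_L,\qquad \Delta=f(G_L\cup O)-f(O)\ge0.$$
Every $o\in O\setminus G_L$ has $\rho_o(G_L)\le\rho_o(G_{L-1})\le\rho_L$. By submodularity,
$$\Delta+\big(f(O)-f(G_L)\big)=f(G_L\cup O)-f(G_L)\le r. \tag{2}$$
In particular, $\Delta\le r$ and $r>\varepsilon f(O)\ge0$.

*(a) The mass that greedy will detect later.* Let $J=\{j\le L:g_j\notin O\}$, so that $L\le K+|J|$. We may assume $J\ne\emptyset$. For $j\in J$, define
$$\mu_j(x)=\sum_{i\in J,\ i\ge j}w_{i-1}(x)p(x,g_i),\qquad F_j=\sum_x\mu_j(x)=\sum_{i\in J,\ i\ge j}\rho_i>0.$$
Let $T_j=\{g_i:i\in J,\ i\ge j\}$. Deleting from each $w_{i-1}$ the factors of sites outside $G_{j-1}\cup T_j$ can only increase it, and the sum then telescopes. Hence
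$$\mu_j(x)\le w_{j-1}(x)\big(1-\pi(x,T_j)\big).$$
The set $T_j$ is disjoint from $G_{j-1}\cup O$, and their union is $G_L\cup O$. It follows that
$$\sum_x\mu_j(x)\,\pi(x,O\setminus G_{j-1})\le f(G_L\cup O)-f(G_{j-1}\cup O)\le\Delta\le r. \tag{3}$$

*(b) A lower bound on each gain.* Apply Lemma 2 with $S=G_{j-1}$, $T=O\setminus G_{j-1}$ and $\mu=\mu_j$. Together with (1) and (3), it gives $F_j\,\varphi(K\rho_j/F_j)\le r$. The two lower bounds on $\varphi$ yield
$$K\rho_j\ge F_j-r,\qquad K\rho_j\ge\kappa^{-1}F_j\ln(F_j/r).$$
Also $K\rho_j\ge r$ by (1). Thus
$$K\rho_j\ge r\,v(F_j/r),\qquad\text{where }\ v(u)=\max\{1,\ u-1,\ \kappa^{-1}u\ln u\}.$$

*(c) Counting the steps.* The function $v$ is nondecreasing, so for each $j\in J$,
$$1\le K\int_{(F_j-\rho_j)/r}^{F_j/r}\frac{du}{v(u)}.$$
These intervals tile $[0,U]$, where $U=F/r$ and $F=F_{\min J}$. Therefore $|J|\le K\int_0^Udu/v(u)$.

The left side of (3) is at least $q^KF_j$, so $U\le q^{-K}=e^{\kappa pK}$. Moreover $F\le f(G_L)\le f(O)$ and $r>\varepsilon f(O)$, so $U\le1/\varepsilon$ when $\varepsilon>0$. Together these give $U\le e^{\kappa\Lambda}$. Hence
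$$\int_0^U\frac{du}{v(u)}\le\int_0^2du+\int_2^{e^\kappa}\frac{du}{u-1}+\int_{e^\kappa}^{e^{\kappa\max\{1,\Lambda\}}}\frac{\kappa\,du}{u\ln u}\le2+\kappa+\kappa\ln_+\Lambda.$$
Since $\kappa>1$, we conclude that
$$L\le K(3+\kappa+\kappa\ln_+\Lambda)<\kappa K(\ln_+\Lambda+4).\qquad∎$$

*Remark 2.* For $L\ge4\kappa K$, Theorem 2 bounds the relative error by
$$\exp\big(-\kappa\,e^{L/(\kappa K)-4}\big),$$
compared with the classical $e^{-L/K}$. Taking $\varepsilon=0$ gives a guarantee for the covering problem. If some $K$ sensors reach a prescribed coverage, greedy reaches it with at most $\lceil\kappa K(\ln_+(pK)+4)\rceil$ sensors.

### C. Matching Instances

**Theorem 3.** *Fix $p\in(0,1)$. The following hold for instances satisfying Assumptions 1 and 2, under every rule for breaking ties.*

*(i) For all $K$, all $\varepsilon\in[0,1)$ and every positive integer $L\le\kappa K(\ln\Lambda-8)$, some instance has $f(G_L)<(1-\varepsilon)f(O_K)$.*

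*(ii) Let $t>0$ and $\gamma>1-e^{-t/\kappa}$. For all large $K$, some instance has $W(G_{\lfloor tK\rfloor})>W(O_K)^\gamma$.*

*Proof.* *(a) The instance.* Put $h=\lceil1/p\rceil$ and $\eta=h\ln(1/q)=\kappa ph$. Since $1\le ph\le2$, we have $1\le\eta\le2\kappa$. Let $N\ge1$ be an integer with
$$hN(N+1)\le K. \tag{4}$$
There are $N$ levels. Level $k$ consists of $K$ events $(k,i)$, $i\in\mathbb Z_K$, of equal mass. Its total mass is
$$M_k=2^{-k}e^{\eta k^2}.$$
We leave the masses unnormalized for now. Their sum $Z$ satisfies $M_N\le Z\le e^{\eta N^2}$. For $k\ge2$,
$$M_k/M_{k-1}=\tfrac12e^{\eta(2k-1)}\ge2,\qquad\text{so}\qquad\sum_{i<k}M_i\le2M_{k-1}. \tag{5}$$

Put $b_k=phk^2/K$ and $c_k=(1+1/k)b_k$. By (4), $b_k\le c_k\le p$. There are two kinds of sites, and repetition is allowed.

- For $u\in\mathbb Z_K$, site $o_u$ detects $(k,i)$ with probability $p$ if $(i-u)\bmod K<hk^2$, and with probability zero otherwise.
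- For $1\le k\le N$, site $d_k$ detects each event of level $k$ with probability $c_k$. It detects each event of a level $i>k$ with probability $b_i$, and it does not see the lower levels.

Each event of level $k$ is seen by exactly $hk^2$ of the sites $o_u$. The mass missed by $O=\{o_u:u\in\mathbb Z_K\}$ is therefore
$$\sum_kM_kq^{hk^2}=\sum_k2^{-k}<1. \tag{6}$$

*(b) Greedy descends slowly.* Fix $k\ge2$, and suppose that only $d_k,\dots,d_N$ have been used so far. The residual mass is then uniform on each level. Call its total on level $i$ $y_i$, and put $Y=\sum_{i\ge k}b_iy_i$.

The discrete derivative of $d_k$ is $Y+b_ky_k/k$. That of any $o_u$, or of any $d_{k'}$ with $k'<k$, is at most
$$Y+2\sum_{i<k}b_iM_i\le Y+4b_kM_{k-1},$$
by (5). So greedy cannot leave $\{d_k,\dots,d_N\}$ until $y_k\le4kM_{k-1}$.

Among these sites only $d_k$ sees level $k$. Before greedy leaves them, it must therefore use $d_k$ at least
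$$\tau_k=\frac{\ln\big(M_k/(4kM_{k-1})\big)}{-\ln(1-c_k)}$$
times. The numerator is $\eta(2k-1)-\ln(8k)$, which is at least $\eta(2k-1-\ln(8k))>0$. Using $-\ln(1-c)\le c/(1-c)$ and $c_k=phk(k+1)/K$, we get
$$\tau_k\ge\eta\big(2k-1-\ln(8k)\big)\Big(\frac1{c_k}-1\Big)\ge\kappa K\Big(\frac2{k+1}-\frac{1+\ln(8k)}{k(k+1)}\Big)-2\eta k.$$

Let $1\le\ell<N$. To touch level $\ell$, greedy must have left $\{d_k,\dots,d_N\}$ for every $k>\ell$. Sum the bounds on $\tau_k$ over $\ell<k\le N$ and use $\eta\le\kappa h$. It follows that level $\ell$ is untouched after $L$ steps whenever
$$L\le\kappa K\Big[2\ln\frac{N+2}{\ell+2}-\sum_{k>\ell}\frac{1+\ln(8k)}{k(k+1)}-\frac{hN(N+1)}K\Big]. \tag{7}$$
The series tends to zero as $\ell\to\infty$. For $\ell=1$ it is at most $\frac12(1+\ln8)+\sum_{k\ge2}k^{-2}\ln k<3$.

*(c) Proof of (i).* The hypothesis forces $\Lambda>e^8$. Take $N=\lfloor\sqrt\Lambda/2\rfloor$. Then
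$$hN(N+1)\le2hN^2\le h\Lambda/2\le hpK/2\le K,$$
so (4) holds. For $\ell=1$, the bracket in (7) is at least $\ln(\Lambda/36)-4\ge\ln\Lambda-8$. Hence greedy misses mass at least $M_1\ge e/2>4/3$. By (6), it trails $O$ by more than $1/3$.

If $\varepsilon>0$, then $\eta N^2\le\kappa\Lambda/2\le\frac12\ln(1/\varepsilon)$. Thus $\varepsilon Z\le\sqrt\varepsilon\le e^{-\Lambda/2}<1/3$. The inequality $\varepsilon Z<1/3$ is trivial for $\varepsilon=0$. After normalization,
$$f(O_K)-f(G_L)>\frac1{3Z}>\varepsilon\ge\varepsilon f(O_K).$$

*(d) Proof of (ii).* Choose $s$ with $0<s<e^{-t/(2\kappa)}$ and $1-s^2<\gamma$. Take $N=\lfloor K^{1/3}\rfloor$ and $\ell=\lfloor sN\rfloor$. For large $K$ condition (4) holds, and the bracket in (7) tends to $2\ln(1/s)>t/\kappa$. So level $\ell$ is untouched after $\lfloor tK\rfloor$ steps.

We have $\ln Z=\eta N^2+O(N)$ and $\ln M_\ell=\eta s^2N^2+O(N)$. After normalization, (6) gives, for large $K$,
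$$W(G_{\lfloor tK\rfloor})\ge M_\ell/Z=Z^{-(1-s^2)+o(1)}>Z^{-\gamma}\ge W(O_K)^\gamma.\qquad∎$$

*Remark 3.* The logarithmic factor is specific to greedy. With repetition, $\lceil\kappa K\rceil$ independent uniform draws from $O_K$ have expected miss probability at most
$$\sum_xR(x)\exp\Big(-\kappa\sum_{o\in O_K}p(x,o)\Big)\le W(O_K),$$
by Lemma 1. The best sampling distribution solves a convex program, in the spirit of [14], [15].

## V. APPLICATION

We now turn to the planar model of [1]. Events and sites are the points of $\mathbb Z^2$ in a rectangle with sides parallel to the axes, and
$$p(x,s)=p_0\,e^{-\lambda\|x-s\|}\,\mathbf 1\{\|x-s\|\le\delta\},$$
where $\lambda>0$, $0<\delta\le\infty$ and $0<p_0\le1$. If $p_0<1$, Theorems 1 and 2 apply with $p=p_0$. The model in [1] has $p_0=1$, so it violates Assumption 2 at $x=s$.

*Remark 4.* A computable bound survives when $p_0=1$. Take $p=e^{-\lambda}$, which bounds $p(x,s)$ for $x\ne s$. Let $V_j$ be $W(G_j)$ minus the sum of the $K$ largest values of $w_j$. If $V_j>0$, then
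$$f(O_K)\le1-V_j\,\varphi\big(\sigma(G_j)/V_j\big).$$
To see this, apply Lemma 2 to $w_j$ restricted to the points not occupied by $O_K$. That lemma uses the cap $p$ only on the support of $\mu$, and $F\varphi(\sigma/F)$ increases with $F$.

The geometry also removes the logarithm from Theorem 2 in two cases. Let $\xi=\min\{1/\lambda,\delta\}$ be the effective sensing range.

**Theorem 4.** *Suppose each side of the rectangle has at least $\xi/3$ lattice points. In each case below there is a constant $C$ such that $f(G_L)\ge f(O_K)$ whenever $L\ge CK$.*

*(i) $p_0<1$, repetition is allowed, and $R$ is arbitrary. Here $C$ depends only on $p_0$.*

*(ii) $p_0=1$, $\delta=\infty$, repetition is not allowed, and on every lattice subrectangle the maximum of $R$ is at most $b$ times its average. Here $C$ depends only on $b$.*

A nonnegative affine mass function, such as the one used in [1], satisfies the condition in (ii) with $b=2$, by the central symmetry of a rectangle.

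*Proof.* *(a) Cells.* Let $z=\lceil\xi/3\rceil$, and cut each side into intervals of between $z$ and $2z-1$ points. The resulting cells have at least $z^2$ points and diameter less than $\xi$.

For an integer $i\ge1$, a disk of radius $i\xi$ contains at most $(6iz+1)^2\le49i^2z^2$ lattice points. Hence at most $49(i+1)^2$ cells come within distance $i\xi$ of a given site $s$. It follows that, for integers $n\ge0$,
$$\sum_{Q:\ \mathrm{dist}(s,Q)\ge n\xi}e^{-\mathrm{dist}(s,Q)/\xi}\le49\sum_{i\ge n}(i+2)^2e^{-i}. \tag{8}$$
By the definition of $\xi$, we always have $p(x,s)\le p_0e^{1-\|x-s\|/\xi}$. If $x$ and $s$ share a cell, then $p(x,s)\ge p_0/e$.

*(b) Each step is local.* Every cell with positive residual mass contains an available site. This is clear in case (i). In case (ii), a point with positive residual mass has not been used. The greedy rule therefore gives
$$w_{j-1}(Q)\le e\rho_j/p_0\quad\text{for every cell }Q. \tag{9}$$
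So step $j$ gains at most $e^2\rho_je^{-\mathrm{dist}(g_j,Q)/\xi}$ in $Q$. By (8), there is an absolute integer $n_0$ such that the cells at distance at least $n_0\xi$ contribute at most $\rho_j/2$. Thus some cell $Q_j$ within distance $n_0\xi$ of $g_j$ contributes at least $\beta\rho_j$, where $\beta=1/(98(n_0+1)^2)$.

*(c) Charging steps to cells.* Write $O=O_K$ and suppose $f(G_L)<f(O)$. Put $\mu(x)=R(x)(1-\pi(x,G_L\setminus O))$. Inequality (2) uses only submodularity. It gives $\rho_L>0$ and
$$\sum_x\mu(x)\pi(x,O)=f(G_L\cup O)-f(O)\le K\rho_L. \tag{10}$$
Charge each step $j\le L$ with $g_j\notin O$ to $Q_j$. Let $n_Q$ be the number of steps charged to $Q$, so that $L\le K+\sum_Qn_Q$. From now on we consider only cells with $n_Q\ge1$.

By (9), each step charged to $Q$ removes at least a fraction $\alpha=\beta p_0/e$ of its residual mass. Just before the last such step, that mass is at least $\beta\rho_L$. Just before the first, it is therefore at least $\beta\rho_Le^{\alpha(n_Q-1)}$. Since $\mu(x)\ge R(x)p(x,g_j)$ for every charged step, $\mu(Q)$ is at least the gain of that first step in $Q$. Hence
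$$\mu(Q)\ge c\rho_Le^{\alpha n_Q},\qquad c=\alpha\beta e^{-\alpha}.$$

Suppose a family of cells admits numbers $a_Q$ with
$$\sum_{x\in Q}\mu(x)\pi(x,O)\ge\tfrac12\mu(Q)e^{-a_Q},\qquad\sum_Qa_Q\le C_1K. \tag{11}$$
Then (10) and $e^u\ge u$ give $K\ge\frac c2\sum_Q(\alpha n_Q-a_Q)$. So this family is charged at most $(2/c+C_1)K/\alpha$ steps.

*(d) Case (i).* Apply Lemma 1 with $p=p_0$, and take $a_Q=\kappa\sum_{o\in O}\max_{x\in Q}p(x,o)$. The first part of (11) then holds for every cell. The second follows from (8) with $n=0$. This bounds $L/K$ in terms of $p_0$.

*(e) Case (ii).* Here $\xi=1/\lambda$, and a step charged to $Q$ has $p(x,g_j)\ge e^{-n_0-1}$ throughout $Q$. Thus $\mu(Q)\ge e^{-n_0-1}R(Q)$. With $b'=be^{n_0+1}$, every $x\in Q$ satisfies
$$\mu(x)\le R(x)\le bR(Q)/z^2\le b'\mu(Q)/z^2.$$

Call $Q$ *crowded* if $|O\cap Q|>z^2/(2b')$. The steps charged to a cell use distinct sites in a disk of radius $(n_0+1)\xi$. For a crowded cell this gives
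$$n_Q\le49(n_0+1)^2z^2\le b'|O\cap Q|/\beta.$$
So the crowded cells are charged at most $b'K/\beta$ steps in total.

Every other cell has $\mu(Q\setminus O)\ge\mu(Q)/2$. Jensen's inequality on $Q\setminus O$ gives the first part of (11) with
$$a_Q=\frac{2b'}{z^2}\sum_{x\in Q\setminus O}\ln\frac1{\pi(x,O)}.$$
There are $8i$ lattice vectors of maximum norm $i$, and $\sum_{i\ge1}ie^{-ui}=1/(4\sinh^2(u/2))\le u^{-2}$. Therefore
$$\sum_{y\in\mathbb Z^2\setminus\{0\}}\ln\frac1{1-e^{-\lambda\|y\|}}\le\sum_{n\ge1}\frac8n\sum_{i\ge1}ie^{-n\lambda i}\le8\xi^2\sum_{n\ge1}n^{-3}\le90z^2.$$
Hence $\sum_Qa_Q\le180b'K$, and (11) holds for these cells. This bounds $L/K$ in terms of $b$. ∎

The constants from this proof are large, and Theorem 4 is not meant as a numerical bound for small deployments. Its content is that the factor is independent of $K$, the decay rate and the size of the mission space.

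## VI. CONCLUSIONS AND FUTURE WORK

For independent sensors with detection probabilities at most $p<1$, we determined, up to an additive $O(\kappa K)$, how many greedy sensors are needed in the worst case to approach or match the best $K$ sensors. We also found the best exponent, uniform in $K$, relating the greedy and optimal miss probabilities, together with a computable certificate.

The lower bound in Theorem 3(i) is informative only for large $\Lambda$, and the additive term remains undetermined. All the results concern a cardinality budget, so general matroids remain open. It would also be useful to find small constants in Theorem 4 and to allow a finite range in its second case.

## REFERENCES

[1] B. Van Over, B. Li, E. K. P. Chong, and A. Pezeshki, "An improved greedy curvature bound in finite-horizon string optimization with application to a sensor coverage problem," arXiv:2308.15758, 2023.

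[2] M. Zhong and C. G. Cassandras, "Distributed coverage control and data collection with mobile sensor networks," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[3] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[4] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Applied Mathematics*, vol. 7, 1984.

[5] M. S. Daskin, "A maximum expected covering location model: Formulation, properties and heuristic solution," *Transportation Science*, vol. 17, 1983.

[6] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[7] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

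[8] P. Slavík, "A tight analysis of the greedy algorithm for set cover," *J. Algorithms*, vol. 25, 1997.

[9] D. S. Johnson, "Approximation algorithms for combinatorial problems," *J. Computer and System Sciences*, vol. 9, 1974.

[10] X. Sun, C. G. Cassandras, and X. Meng, "Exploiting submodularity to quantify near-optimality in multi-agent coverage problems," *Automatica*, vol. 100, 2019.

[11] S. Welikala, C. G. Cassandras, H. Lin, and P. J. Antsaklis, "A new performance bound for submodular maximization problems and its application to multi-agent optimal coverage problems," *Automatica*, vol. 144, 2022.

[12] S. Welikala and C. G. Cassandras, "Performance-guaranteed solutions for multi-agent optimal coverage problems using submodularity, curvature, and greedy algorithms," arXiv:2403.14028, 2024.

[13] B. Van Over, B. Li, E. K. P. Chong, and A. Pezeshki, "A performance bound for the greedy algorithm in a generalized class of string optimization problems," arXiv:2409.05020, 2024.

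[14] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat, "Tight approximation for proportional approval voting," in *Proc. IJCAI*, 2020.

[15] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," in *Proc. STACS*, 2021.

[16] M. Fahrbach, M. Liaee, and M. Zadimoghaddam, "Accelerated relax-and-round for concave coverage problems," arXiv:2605.06900, 2026.

[17] I. Mukherjee, C. Rudin, and R. E. Schapire, "The rate of convergence of AdaBoost," *J. Machine Learning Research*, vol. 14, 2013.

[18] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. ICML*, 2011.

[19] J. Brustle, J. Correa, P. Dütting, and V. Verdugo, "The competition complexity of dynamic pricing," in *Proc. EC*, 2022.

[20] J. Brustle, J. Correa, P. Dütting, T. Ezra, M. Feldman, and V. Verdugo, "The competition complexity of prophet inequalities," arXiv:2402.11084, 2024.
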